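# The worst-case number of steps of the $n(n+1)$-ray algorithm under gross substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $n(n+1)$-ray algorithm of Joosten and Talman is studied for economies with $n+1$ goods that are gross substitutes. Let $d=\lfloor (n+1)/2\rfloor$. For fixed $n$, and with starting and equilibrium prices bounded away from zero, one round of the algorithm with grid size $m^{-1}$ takes $O(m^d)$ pivot steps. The exponent cannot be lowered. For almost every starting point and all large $m$ there is a smooth economy of this kind, depending on $m$, that requires $\Omega(m^d)$ steps. For every interior starting point the same holds up to a factor $(\log m)^{d-1}$. The exponent $d$ is also sharp for the number of small balls needed to cover the path of the underlying price adjustment process. This path can be made to follow closely a prescribed curve in a $d$-dimensional subset of the unit simplex.

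**Key words:** Simplicial algorithm, price adjustment process, gross substitutes, lower bound.

## 1 Introduction

An equilibrium of an exchange economy with $n+1$ goods is a zero point of its excess demand function $z$ on the unit simplex $S^n=\{p\in\mathbb R^{n+1}_+\mid \sum_i p_i=1\}$. A simplicial variable dimension restart algorithm approximates such a point by following a piecewise linear path from a starting point $v$ through a triangulation with grid size $m^{-1}$. Each linear piece costs one pivot step. For fixed $n$, the number of simplices is of order $m^n$.

The $(n+1)$-ray algorithms either raise the relative prices of the goods with the highest excess demand or lower those of the goods with the lowest excess demand. Joosten and Talman (1993) combined the two rules in an algorithm with $n(n+1)$ rays. A price may exceed its initial value only if the excess demand for that good is maximal, and it may be below that value only if the excess demand is minimal. The corresponding price adjustment process is treated in Joosten and Talman (1998).

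The classical condition under which price adjustment behaves well is gross substitutability: raising one price raises the excess demand for all other goods. Under this condition the Walrasian tâtonnement converges, see Arrow, Block and Hurwicz (1959). Herings (1997) showed that the process of van der Laan and Talman (1987) then behaves qualitatively like the tâtonnement. Approximate equilibria can be computed in polynomial time by convex methods, see Codenotti, Pemmaraju and Varadarajan (2005).

For piecewise linear methods, Todd (1982) gave examples that are exponential in the dimension, and Renegar (1988) bounded the expected number of steps per unit of path length. Hirsch, Papadimitriou and Vavasis (1989) proved lower bounds for general fixed point problems. These results do not determine the dependence on $m$ under gross substitutability, and we know of no earlier uniform bound for the $n(n+1)$-ray algorithm on this class that improves on $m^n$. One might hope that order $m$ suffices.

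We show that the correct exponent is
$$d=\lfloor (n+1)/2\rfloor .$$
Fix $n$, and let $v$ and the equilibrium $p^*$ be bounded away from the boundary. For large $m$, one round takes $O((1+m\|v-p^*\|)^d)$ steps, without any smoothness assumption. Conversely, there are smooth examples with $\Omega(m^d)$ steps for almost every $v$, and with $\Omega(m^d/(\log m)^{d-1})$ steps for every interior $v$. So the worst case is linear in $m$ for three goods, but has exponent two for four goods.

In the worst case the exact path of the process needs order $\eta^{-d}$ balls of radius $\eta$ to be covered. Hence the exponent is not caused by the choice of triangulation. Our examples depend on $m$ or $\eta$, and the step bounds concern a single round. We claim no lower bound for a sequence of restarts.

The idea of the examples in economic terms is to split the goods into $d$ almost isolated sectors, each with one scarce and one abundant good. The process forces all sectors to have nearly the same internal price ratio. Their price levels, however, react strongly to very small differences in demand. The upper bound shows that every such degree of freedom uses up two goods.

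The paper has four further sections. Section 2 recalls the algorithm. Section 3 proves the upper bound. Section 4 constructs the examples and treats the exact path. Section 5 proves the lower bound on the number of steps.

## 2 Preliminaries

Let $n\ge1$, let $I=\{1,\dots,n+1\}$, and let $\|\cdot\|$ be the maximum norm. For $\delta>0$, put $S(\delta)=\{p\in S^n\mid p_i\ge\delta \text{ for all } i\}$.

**Definition 2.1** Let $z:\operatorname{int}S^n\to\mathbb R^{n+1}$ be continuous, satisfy Walras' law $p^Tz(p)=0$, and be extended to all positive vectors by homogeneity of degree zero. Then $z$ satisfies *gross substitutability* if $z_i$ is strictly increasing in $p_j$ for all $j\ne i$. The class $G(\delta)$ consists of all such functions having a zero point $p^*\in S(\delta)$.

The following comparisons are classical, cf. Arrow, Block and Hurwicz (1959). Part (a) implies that $p^*$ is unique.

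**Lemma 2.1** *Let $z\in G(\delta)$.*

*(a) If the positive vectors $p,q$ are not proportional and $i$ maximizes $q_i/p_i$, then $z_i(q)<z_i(p)$.*

*(b) Let $H$ be a nonempty proper subset of $I$, and let $y$ be positive with $y_i/p_i^*<y_j/p_j^*$ for all $i\in H$, $j\notin H$. Then $\sum_{i\in H}p_i^*z_i(y)>0$.*

**Proof.** For (a), rescale $q$ so that $q\le p$ and $q_i=p_i$.

For (b), put $H_\theta=\{i\mid p_i^*>\theta y_i\}$. Suppose $H_\theta$ is nonempty and proper, and let $x$ be the componentwise minimum of $p^*$ and $\theta y$. Then $z_j(x)<z_j(p^*)=0$ for $j\notin H_\theta$, and $z_i(x)\le z_i(y)$ for $i\in H_\theta$. Walras' law at $x$ gives $\sum_{i\in H_\theta}y_iz_i(y)>0$. Every nonempty set $H\cap H_\theta$ is a set of this form. Therefore
$$\sum_{i\in H}p_i^*z_i(y)=\int_0^\infty\sum_{i\in H\cap H_\theta}y_iz_i(y)\,d\theta>0.\qquad\square$$

Fix a starting point $v\in\operatorname{int}S^n$. For a function $F$, consider the conditions
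$$p_i>v_i\ \Rightarrow\ F_i(p)=\max_hF_h(p),\qquad p_i<v_i\ \Rightarrow\ F_i(p)=\min_hF_h(p).\tag{1}$$
They are preserved when the points converge and the functions converge uniformly to a continuous function. The *exact path* $P$ is the set of points in $\operatorname{int}S^n$ satisfying (1) for $F=z$.

The algorithm uses the $QV$-triangulation of Joosten and Talman (1993, Definitions 2.2–2.4). For a pair $K=(K^+,K^-)$ of disjoint nonempty subsets of $I$, put
$$\theta(K)=\sum_{i\in K^-}v_i\Big/\sum_{i\in K^+}v_i .$$
Let $p_i(K)$ equal $v_i(1+\theta(K))$ on $K^+$, zero on $K^-$, and $v_i$ elsewhere. The simplices spanned by $v,p(K_1),\dots,p(K_t)$, for increasing chains $K_1\subset\dots\subset K_t$, subdivide $S^n$. Each of them is given Freudenthal's subdivision with grid size $m^{-1}$. We use three immediate consequences.

**(Q1)** Every vertex has the form $y=v+m^{-1}\sum_hb_h(p(K_h)-v)$ for some chain and integers $b_h\ge0$ with $\sum_hb_h\le m$.

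**(Q2)** On a simplex, $y_i-v_i$ does not change sign. If $y_i\le v_i$ on the simplex, then $my_i/v_i$ takes at its vertices one integer value or two consecutive ones.

**(Q3)** For $v\in S(\delta)$, every simplex has diameter at most $C/m$, and a ball of radius $1/m$ meets at most $C$ simplices, where $C=C(n,\delta)$.

The *carrier* of a point is the smallest simplex containing it. Let $Z$ be the piecewise linear approximation of $z$. At boundary vertices we allow any values satisfying Walras' law and $z_i(y)\ge0$ for $y_i=0$. By Lemma 3.1 these values play no role for large $m$.

One round of the algorithm generates a polygonal path, which we call a *run*. We use the following properties from Joosten and Talman (1993, Sections 2–4), with ties broken lexicographically if their nondegeneracy assumption fails.

**(R1)** The run starts at $v$. Its points satisfy (1) for $F=Z$, as well as $\min_hZ_h\le0\le\max_hZ_h$. It ends at a point where $Z\ge0$ or $Z\le0$.

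**(R2)** Each pivot step traces a line segment in one simplex.

**(R3)** A simplex is used at most once for each sign set $T$ of the algorithm, and hence at most $3^{n+1}$ times.

## 3 The upper bound

In this section $v\in S(\delta)$ and $z\in G(\delta)$. Constants, and the meaning of "large $m$", depend only on $n$ and $\delta$. Put $D=S(\delta^2/2)$. By (Q3) there is a constant $E$ such that for large $m$
$$|\log y_i-\log p_i|\le E/m\quad (i\in I)\tag{2}$$
whenever $p\in D$ and $y$ lie in a common simplex.

**Lemma 3.1** *For large $m$, every point $p$ of a run, and every point $p$ of $P$, lies in $D$ and satisfies $\|p-p^*\|\le C(\|v-p^*\|+1/m)$.*

**Proof.** Let $\lambda=\min_iv_i/p_i^*\in[\delta,1]$ and $\lambda'=\lambda e^{-3nE/m}\ge\lambda/2$. We show that $p\ge\lambda'p^*$. This gives $p\in D$ and
$$\|p-p^*\|\le1-\lambda'\le\|v-p^*\|/\delta+3nE/m .$$

Suppose a run reaches a point with $\min_ip_i/p_i^*=\lambda'$. This point lies in $D$, and its largest ratio $p_i/p_i^*$ is at least $1$. Hence the numbers $\log(p_i/p_i^*)$ leave a gap of length at least $3E/m$ in $[\log\lambda',\log\lambda]$. Let $H$ be the set of goods below the gap. By (2), Lemma 2.1(b) applies at every vertex of the carrier of $p$, so $\sum_{i\in H}p_i^*Z_i(p)>0$. But for $i\in H$ we have $p_i<\lambda p_i^*\le v_i$, so $Z_i(p)=\min_hZ_h(p)\le0$. This is a contradiction.

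For $p\in P$ the same contradiction arises with $y=p$ if $H=\{i\mid p_i<\lambda p_i^*\}$ is nonempty. $\square$

**Lemma 3.2** *The set $P$ is an arc from $v$ to $p^*$.*

**Proof.** Write $\beta=\max_hz_h$ and $\alpha=\min_hz_h$. Take distinct $p,q\in P$, and let $i$ maximize $q_i/p_i$. Since $q_i>p_i$, we have $q_i>v_i$ or $p_i<v_i$. By Lemma 2.1(a), the first case gives $\beta(q)<\beta(p)$ and the second gives $\alpha(q)<\alpha(p)$. Interchanging $p$ and $q$, we conclude that $\beta(p)\ne\beta(q)$. Taking $p=v$ shows that $\beta$ is largest at $v$. Thus $\beta$ embeds the compact set $P$ in $[0,\beta(v)]$.

As $m\to\infty$, a subsequence of the runs converges in the Hausdorff metric to a connected subset of $P$. This set contains $v$ and, by (R1) and Walras' law, also $p^*$. So the embedding is onto. $\square$

The main step is a counting lemma. If ties between components did not occur, it would say that a set is a Lipschitz graph over half of the coordinates, as in the theorem of Minty (1962) on monotone sets. We handle ties by induction and a covering argument of Vitali type. Call a component of a vector a *clear maximum* if it exceeds all others by more than $1$, and define a *clear minimum* similarly.

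**Lemma 3.3** *Let $0<a\le1$, and let $I$ be partitioned into two possibly empty sets $V^+,V^-$ and a number of pairs. Let $X\subset\mathbb R^{n+1}$ have diameter at most $R$, where $R\ge1$. Suppose that every difference $u$ of two distinct points of $X$ satisfies:*

*(i) $\|u\|\ge7/a$ and $\max_iu_i\ge a\|u\|$;*

*(ii) $|u_i-u_j|\le2$ for each pair $\{i,j\}$ of the partition;*

*(iii) neither $V^+$ nor $V^-$ contains the indices of both a clear maximum and a clear minimum of $u$.*

*Then $|X|\le CR^d$, where $C$ depends only on $n$ and $a$.*

**Proof.** The set $X$ is finite by (i). We use induction on $|V^+|+|V^-|$. By symmetry, assume $|V^+|\le|V^-|$. Let $J$ consist of $V^+$ and one index from each pair, so that $k=|J|\le d$. Write $u_J$ for the restriction of $u$ to $J$, with norm zero if $J$ is empty. We first show that
$$\|u_J\|\le a\|u\|/2\quad\Longrightarrow\quad |u_i-u_j|\le1\ \text{ for some distinct } i,j\in V^-.\tag{3}$$
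For $l\notin V^-$ we have $|u_l|\le a\|u\|/2+2<a\|u\|-1$. By (i), applied to $u$ and $-u$, every component within $1$ of the maximum or the minimum therefore has its index in $V^-$. By (iii) the maximum or the minimum is not clear, which proves (3).

Call distinct $x,y\in X$ *partners* if $\|(x-y)_J\|\le a\|x-y\|/8$. Let $s(x)$ be the largest distance from $x$ to a partner, and let $s(x)=1$ if there is none. Then $1\le s(x)\le R$. Put
$$B(x)=\{x'\in X\mid\|x'-x\|\le as(x)/8\}.$$
We claim that
$$|B(x)|\le Cs(x)^d.\tag{4}$$
If $x$ has no partner, then $B(x)=\{x\}$. By (3) this is always so when $|V^-|<2$, which starts the induction. Otherwise let $y$ be a partner at distance $s=s(x)$. Every $x'\in B(x)$ satisfies $\|x'-y\|\ge7s/8$ and $\|(x'-y)_J\|\le as/4$. By (3), there are distinct $i,j\in V^-$ with
$$|(x'_i-x'_j)-(y_i-y_j)|\le1 .$$
For fixed $i,j$, the set of these $x'$ has diameter at most $s$. It satisfies the hypotheses of the lemma when $i,j$ are removed from $V^-$ and made into a pair. Summing the inductive bounds over $i,j$ gives (4).

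Now choose a point $x$ with largest $s(x)$ as a *centre*, delete $B(x)$, and repeat with the remaining points, keeping the function $s$ unchanged. The sets $B(x)$ of the centres cover $X$, and distinct centres satisfy
$$\|x-y\|>(a/8)\max\{s(x),s(y)\}.\tag{5}$$
For a centre $x$, let $Q(x)\subset\mathbb R^J$ be the cube around $x_J$ with radius $a^2s(x)/128$. If the cubes of distinct centres $x,y$ meet, then (5) shows that $x$ and $y$ are partners. Hence $\|x-y\|\le\min\{s(x),s(y)\}$.

Consider all centres whose cubes contain a given point, and let $s$ be the least of their values $s(x)$. They lie in a ball of radius $s$ and are more than $as/8$ apart. So their number is bounded by a constant. All cubes lie in one cube of side $2R$, and comparing volumes gives $\sum s(x)^k\le CR^k$, summed over the centres. For $k=0$ this is the bound on the overlap itself. By (4),
$$|X|\le C\sum s(x)^d\le CR^{d-k}\sum s(x)^k\le C'R^d.\qquad\square$$

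**Theorem 3.1** *For every $n$ and $\delta$ there are $C$ and $m_0$ such that for all $v\in S(\delta)$, $z\in G(\delta)$ and $m\ge m_0$, a run has at most*
$$C(1+m\|v-p^*\|)^d$$
*steps. The exact path $P$ can be covered by that many balls of radius $1/m$.*

**Proof.** Divide the points of the run into at most $2^{n+1}$ classes according to the set $V^-=\{i\mid p_i<v_i\}$. Fix a class, let $V^+=I\setminus V^-$, and put $x_i(p)=(m/(4E))\log p_i$. Let $X$ be a maximal subset of the image of the class with mutual distances at least $7/a$, where $a=\delta^2/(2n+2)$. We verify the hypotheses of Lemma 3.3, without pairs, for $u=x(q)-x(p)$.

Since the components of $q-p$ sum to zero, one of them is at least $\|q-p\|/(n+1)$. The derivative of the logarithm on $[\delta^2/2,1]$ lies between $1$ and $2/\delta^2$. This gives (i).

Suppose $u_i$ is a clear maximum and $u_j$ a clear minimum. Let $y$ and $y'$ be any vertices of the carriers of $p$ and $q$, respectively. By (2), the ratio $y'_h/y_h$ has its unique maximum at $i$ and its unique minimum at $j$. Applying Lemma 2.1(a) and averaging over $y$ and $y'$, we get
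$$Z_i(q)<Z_i(p),\qquad Z_j(q)>Z_j(p).$$
If $i,j\in V^-$, this is impossible, because $Z_i=Z_j$ at both points. If $i,j\in V^+$, then $q_i>p_i\ge v_i$ and $p_j>q_j\ge v_j$. By (1), the two inequalities then give $\max_hZ_h(q)<\max_hZ_h(p)$ and its reverse. This proves (iii).

Lemmas 3.1 and 3.3 yield $|X|\le C(1+m\|v-p^*\|)^d$. By maximality of $X$, the class is covered by $|X|$ balls of radius $C/m$. The bound on the number of steps follows from (Q3) and (R3). The same argument with $y=p$ and $y'=q$ applies to $P$. $\square$

In particular, a restart within distance $O(1/m)$ of the equilibrium takes a number of steps that is bounded independently of $m$ and of $z\in G(\delta)$.

## 4 The examples

Fix any $v\in\operatorname{int}S^n$. For $j=1,\dots,d$, sector $j$ consists of the goods $j$ and $j'=d+j$. If $n+1$ is odd, the last good is called the *spare* good. Put $r_j(p)=p_j/p_{j'}$ and $\rho=\max_jr_j(v)$.

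Choose a smooth function $g$ on $(0,\infty)$ with $g'<0$ such that
$$g(r)=\frac r{r-\rho}\quad(2\rho\le r\le3\rho),\qquad g(r)=5-\frac r\rho\quad(r\ge4\rho).$$
Then $g(r)/r$ also has negative derivative. This is clear where $g\ge0$, and it follows from the formula elsewhere.

Let $h_1,\dots,h_d$ be smooth functions with compact support in $(2\rho,3\rho)$. Let $w\in G(\delta)$ be smooth, with a zero point $p^*$ satisfying $r_j(p^*)=5\rho$ for all $j$. Define
$$z_j=\frac{g(r_j)+\varepsilon h_j(r_j)}{r_j}+\varepsilon w_j,\qquad z_{j'}=-g(r_j)-\varepsilon h_j(r_j)+\varepsilon w_{j'},\tag{6}$$
and $z_i=\varepsilon w_i$ for the spare good.

Walras' law holds and $z(p^*)=0$. For small $\varepsilon>0$, both $g+\varepsilon h_j$ and $(g+\varepsilon h_j)/r$ are decreasing. Hence $z\in G(\delta)$, however strongly the functions $h_j$ oscillate. By Debreu (1974), on any given compact subset of $\operatorname{int}S^n$ such a function is the excess demand of an exchange economy with $n+1$ consumers. We always take $\delta$ so small that $v\in S(\delta)$.

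Let $z^0$ be the function (6) for $\varepsilon=0$. Its zero points are given by $r_1=\dots=r_d=5\rho$.

**Lemma 4.1** *Let $F^k\to z^0$ uniformly on a compact set $D\subset\operatorname{int}S^n$. Let $p^k\in D$ satisfy (1) for $F^k$, with $r_1(p^k)\in[2\rho,3\rho]$. Then $r_j(p^k)-r_1(p^k)\to0$ for every $j$. For large $k$, we have $p^k_j\ge v_j$ for all $j\le d$, and the spare good has its initial price.*

**Proof.** Every limit point $p$ satisfies (1) for $z^0$. If $r_j(p)>r_i(p)$, then $z^0_j<z^0_i$ and $z^0_{j'}>z^0_{i'}$. Hence $p_j\le v_j$ and $p_{j'}\ge v_{j'}$, so $r_j(p)\le\rho$. Since the largest ratio is at least $2\rho$, all ratios are equal.

It follows that $z_j^0(p)>0>z^0_{j'}(p)$ for all $j$, while the spare good has excess demand zero. So for large $k$, the component of $F^k(p^k)$ for good $j$ is not minimal, and the component for the spare good is neither minimal nor maximal. $\square$

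The choice of $g$ gives $\rho z_j^0+z^0_{j'}=-1$ when $r_j\in[2\rho,3\rho]$. In that range,
$$u_j:=\frac{\rho z_j+z_{j'}+1}\varepsilon=\Big(\frac\rho{r_j}-1\Big)h_j(r_j)+\rho w_j+w_{j'}.\tag{7}$$
The coefficient of $h_j$ does not vanish. So on any compact subinterval of $(2\rho,3\rho)$, the first term can be any smooth function of $r_j$. Moreover, (1) implies that on $P$
$$p_j>v_j\ \text{ and }\ p_{i'}<v_{i'}\quad\Longrightarrow\quad u_j\ge u_i.\tag{8}$$
On a run, (8) holds for $U_j=(\rho Z_j+Z_{j'}+1)/\varepsilon$ in place of $u_j$.

**Definition 4.1** The set $M$ consists of all $p\in\operatorname{int}S^n$ such that $r_1(p)=\dots=r_d(p)\in(2\rho,3\rho)$, $p_j>v_j$ and $p_{j'}<v_{j'}$ for all $j\le d$, and the spare good has its initial price.

For every $r\in(2\rho,3\rho)$, the set $M$ contains the point $q$ with
$$q_{j'}=\frac{v_j+v_{j'}}{1+r},\qquad q_j=rq_{j'}.\tag{9}$$
It is a $d$-dimensional manifold with coordinates $r_1,p_1,\dots,p_{d-1}$.

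**Theorem 4.1** *For every $v\in\operatorname{int}S^n$ there is a $\delta>0$ with the following property. Let $W\subset(2\rho,3\rho)$ be a compact interval, let $\gamma:W\to M$ be smooth with $r_1(\gamma(r))=r$, and let $\eta>0$. Then there is a smooth $z\in G(\delta)$ such that, for every $r\in W$, the path $P$ has a point with $r_1=r$, and all such points are within distance $\eta$ of $\gamma(r)$.*

**Proof.** Fix $p^*\in\operatorname{int}S^n$ with all $r_j(p^*)=5\rho$, and let $w_i(p)=p_i^*/p_i-1$ on $\operatorname{int}S^n$. Choose $\delta$ with $v,p^*\in S(\delta)$. Extend the components $\gamma_j$ to positive smooth functions near $W$. Since
$$\rho w_j+w_{j'}=(\rho p_j^*+r_jp^*_{j'})/p_j-\rho-1,$$
we can choose $h_j$ in (7) so that, for $r_j$ near $W$,
$$u_j(p)=(\rho p_j^*+r_jp^*_{j'})\Big(\frac1{p_j}-\frac1{\gamma_j(r_j)}\Big).\tag{10}$$
By Lemma 3.2, $r_1$ takes every value in $W$ on $P$.

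Suppose the remaining assertion fails for a sequence $\varepsilon\to0$. By Lemmas 3.1 and 4.1, points of the corresponding paths converge to some $p\ne\gamma(r)$ whose ratios all equal $r\in W$ and whose spare good has its initial price. Then $\sum_{j\le d}p_j=\sum_{j\le d}\gamma_j(r)$. So there are sectors $i,j$ with $p_j>\gamma_j(r)>v_j$ and $p_i<\gamma_i(r)$. The latter gives $p_{i'}<\gamma_{i'}(r)<v_{i'}$. Far enough along the sequence, (8) gives $u_j\ge u_i$, whereas (10) gives $u_j<0<u_i$. This is a contradiction. $\square$

**Corollary 4.1** *For every $v\in\operatorname{int}S^n$ there are $\delta,c>0$ such that for every small $\eta>0$ some smooth $z\in G(\delta)$ has a path $P$ that cannot be covered by fewer than $c\eta^{-d}$ balls of radius $\eta$.*

**Proof.** Fix a closed box in $M$ with respect to the coordinates $r_1,p_1,\dots,p_{d-1}$. It contains at least $c\eta^{-d}$ points that are more than $4\eta$ apart and have distinct values of $r_1$. Apply Theorem 4.1 to a smooth curve in the box through these points. Then $P$ contains equally many points that are more than $2\eta$ apart. $\square$

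For $n\ge3$ the length of $P$ is therefore unbounded on $G(\delta)$. This is a result of combining the two adjustment rules. Suppose we only require $z_i(p)$ to be maximal whenever $p_i/v_i>\min_hp_h/v_h$, and rescale prices so that this minimum is $1$. For two solutions, Lemma 2.1(a) shows that $q\not\le p$ implies $\max_hz_h(q)<\max_hz_h(p)$. Hence the solutions form a componentwise increasing chain from $v$ to the rescaled equilibrium, and their path has bounded length. The rule based on minimal excess demand is symmetric.

## 5 The lower bound

Theorem 4.1 does not give a bound for a prescribed grid, because the oscillations of $h_j$ may be much finer than the grid. Instead we prescribe $h_j$ at the ratios that occur at vertices. This works because the ratio at a suitable vertex determines the price level of its sector.

Call $v$ *generic* if no nonzero homogeneous polynomial with rational coefficients vanishes at $v$. Almost every point of $S^n$ is generic.

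**Lemma 5.1** *There is a compact interval $W\subset(2\rho,3\rho)$ of positive length, depending only on $v$, such that the following holds for all $m$ and $j\le d$. Let $y,\bar y$ be vertices with*
$$y_j,\bar y_j\ge v_j,\qquad y_{j'}=v_{j'}A/m,\qquad\bar y_{j'}=v_{j'}\bar A/m,\qquad r_j(y)=r_j(\bar y)\in W,$$
*where $A,\bar A$ are positive integers. If $v$ is generic, or if $A$ and $\bar A$ are primes, then $A=\bar A$.*

**Proof.** By (Q1), $y_j=v_jB/m$ with $B=m+\sum b_h\theta(K_h)$, where the sum is over those $h$ with $j\in K_h^+$. Define $\bar B$ in the same way. Equality of the ratios means $\bar AB=A\bar B$.

Both sides are rational functions of $v$ with rational coefficients, homogeneous of degree zero. If $v$ is generic, they are identical. Letting the variable $v_j$ tend to infinity gives $\bar Am=Am$.

For arbitrary $v$, the additive group generated by $1$ and all numbers $\theta(K)$ is free abelian of finite rank. Fix a basis. The coordinates of $B$ are integers of size $O(m)$. If $A$ and $\bar A$ are distinct primes, then $A$ divides all these coordinates. If $r_j(y)\le3\rho$, then also $A\ge mv_j/(3\rho v_{j'})$. So $B/A$ has bounded integer coordinates, and $r_j(y)=(v_j/v_{j'})B/A$ lies in a finite set independent of $m$. Choose $W$ to avoid these sets for all $j$. $\square$

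**Theorem 5.1** *For every $v\in\operatorname{int}S^n$ there are $\delta,c>0$ and $m_0$ such that for every $m\ge m_0$ there is a smooth $z\in G(\delta)$ for which every run from $v$ with grid size $m^{-1}$ has at least*
$$c\,m^d/(\log m)^{d-1}$$
*steps. If $v$ is generic, this bound can be replaced by $c\,m^d$.*

**Proof.** We make the price level of sector $j+1$ oscillate many times whenever the level of sector $j$ crosses a fixed interval. As in the familiar composition of zigzag maps, the numbers of oscillations then multiply.

*Step 1. Constants.* Let $r_0$ be the midpoint of the interval $W$ of Lemma 5.1, and let $q$ be the point (9) for $r=r_0$. Define
$$t_j(p)=\log\frac{p_{j'}}{q_{j'}},\qquad\bar t=\log\frac{\sum_jq_{j'}e^{t_j}}{\sum_jq_{j'}},\qquad\tau(r)=\log\frac{1+r_0}{1+r}.$$
We have $q_{j'}<v_{j'}$ and $r_0q_{j'}>v_j$. So after shrinking $W$ around $r_0$, there is a $\zeta>0$ such that, whenever $r_j(p)\in W$,
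$$t_j\le\zeta\ \Rightarrow\ p_{j'}<v_{j'},\qquad t_j\ge-\zeta\ \Rightarrow\ p_j>v_j.\tag{11}$$

Let $L=3d+2$. Choose $0<\kappa<\min\{\zeta,1/10\}$ so small that $W_0=\{r\mid|\tau(r)|\le L\kappa\}$ lies in the interior of $W$, and so that
$$|\bar t|\le(L+1)\kappa\ \text{ and }\ \big(\min_jt_j\ge-3d\kappa\ \text{ or }\ \max_jt_j\le3d\kappa\big)\quad\Longrightarrow\quad\max_j|t_j|\le\zeta.\tag{12}$$
This is possible because $e^{\bar t}$ is an average of the numbers $e^{t_j}$ with fixed positive weights.

*Step 2. The function $w$.* Put $k_1=0$ and $k_j=q_{(j-1)'}/q_{j'}$ for $j>1$. Define
$$f_{j'}=e^{t_{j+1}-t_j}-k_j\quad(j<d),\qquad f_{d'}=-k_d,$$
and $f_i=0$ for all other goods. Then $f$ is homogeneous of degree zero, $p^Tf(p)=0$, and $f_i$ is nondecreasing in $p_l$ for $l\ne i$.

Given $\omega>0$, choose $p^*\in\operatorname{int}S^n$ with all $r_j(p^*)=5\rho$ and all $f_i(p^*)<\omega$. It suffices to make the ratios $p^*_{(j+1)'}/p^*_{j'}$ small. On $\operatorname{int}S^n$ put
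$$w_i(p)=f_i(p)+a_i/p_i-\omega,\qquad a_i=p_i^*(\omega-f_i(p^*))>0.$$
Since $\sum_ia_i=\omega$, the function $w$ satisfies Walras' law. It also satisfies gross substitutability, and $w(p^*)=0$. As $a_i\le\omega$, we can fix $\omega$ so small that
$$|\rho w_j+w_{j'}-f_{j'}|\le\kappa/200\qquad\text{whenever }p_j\ge v_j\text{ and }r_j(p)\in W.\tag{13}$$
Choose $\delta$ with $v,p^*\in S(\delta)$, and let $D=S(\delta^2/2)$. Nothing so far depends on $m$.

*Step 3. The functions $h_j$.* For $j<d$, consider the numbers $\log(v_{j'}A/(mq_{j'}))$ that lie in $[-\kappa/2,\kappa/2]$. Here $A$ ranges over the positive integers if $v$ is generic, and over the primes otherwise. For each $j$ select $N$ of them,
$$\ell_{j,1}<\dots<\ell_{j,N}.$$
For large $m$ we can take $N\ge c_1m$ in the first case. By the prime number theorem we can take $N\ge c_1m/\log m$ in the second. Here $c_1>0$ depends only on $v$.

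Choose a smooth function $\psi_j:W\to[e^{-2\kappa},e^{2\kappa}]$ such that
$$\psi_j(r_j(y))=\exp\big((-1)^s\kappa-\ell_{j,s}\big)\tag{14}$$
for every $s\le N$ and every vertex $y$ with $y_j\ge v_j$, $r_j(y)\in W$ and $t_j(y)=\ell_{j,s}$. These are finitely many conditions, and they are consistent by Lemma 5.1.

Put $\psi_d=0$, and choose $h_j$ so that $(\rho/r-1)h_j(r)=k_j-\psi_j(r)$ on $W$. Finally, take $\varepsilon>0$ so small that the function $z$ in (6) lies in $G(\delta)$ and differs from $z^0$ by at most $1/m$ at all interior vertices. Then $Z\to z^0$ uniformly on $D$ as $m\to\infty$. By Lemma 3.1 every run lies in $D$ for large $m$.

*Step 4. Points of a run with $r_1\in W_0$.* Let $p$ be such a point. For large $m$, Lemma 4.1 and (Q2) give the following, uniformly in $p$. Every vertex $y$ of the carrier of $p$ has $y_j\ge v_j$ and $r_j(y)\in W$ for all $j\le d$. Furthermore $\sum_jp_{j'}(1+r_j)=(1+r_0)\sum_jq_{j'}$, and hence
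$$|\bar t-\tau(r_1)|\le\kappa.\tag{15}$$

The number $U_j(p)$ is the barycentric average of the values $u_j(y)$. Let $\Psi_j$ be the same average of the values $\psi_j(r_j(y))$. By (7), (13) and (2), for large $m$,
$$|U_d|\le\frac\kappa{100},\qquad\big|U_j-e^{t_{j+1}-t_j}+\Psi_j\big|\le\frac\kappa{100}\quad(j<d).\tag{16}$$
Since $e^{-2\kappa}\le\Psi_j\le e^{2\kappa}$ for $j<d$, it follows that
$$U_j\le U_d\ \Rightarrow\ t_j\ge t_{j+1}-3\kappa,\qquad U_j\ge U_d\ \Rightarrow\ t_j\le t_{j+1}+3\kappa.\tag{17}$$

Suppose $t_d\ge0$, so that $p_d>v_d$. For $j<d$, by (11) and (8), either $t_j>\zeta$ or $U_j\le U_d$. Downward induction with (17) gives $\min_jt_j\ge-3d\kappa$.

Suppose instead $t_d\le0$, so that $p_{d'}<v_{d'}$. Then either $t_j<-\zeta$ or $U_j\ge U_d$, and induction gives $\max_jt_j\le3d\kappa$.

In both cases (12) applies. By (11), $p_j>v_j$ and $p_{j'}<v_{j'}$ for all $j$, and so (8) gives
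$$U_1=\dots=U_d.\tag{18}$$
Now (17) yields $|t_{j+1}-t_j|\le3\kappa$. Since $\bar t$ lies between the smallest and the largest $t_j$, (15) gives
$$|t_1-\tau(r_1)|\le(L-1)\kappa.\tag{19}$$

Suppose in addition that $t_j(p)=\ell_{j,s}$. Then $mp_{j'}/v_{j'}$ is an integer smaller than $m$. By (Q2), all vertices of the carrier have $t_j(y)=\ell_{j,s}$. From (14), (16) and (18),
$$\big|e^{t_{j+1}}-e^{(-1)^s\kappa}\big|\le e^{\kappa/2}\kappa/50 .$$
Consequently,
$$t_j(p)=\ell_{j,s}\quad\Longrightarrow\quad(-1)^st_{j+1}(p)\ge\kappa/2.\tag{20}$$

*Step 5. Counting.* A run starts with $r_1\le\rho$. By (R1) and Walras' law, every limit point of end points of runs as $m\to\infty$ is a zero point of $z^0$, and so has $r_1=5\rho$. Hence, for large $m$, some part of the run goes from one end of $W_0$ to the other while $r_1$ stays in $W_0$.

Within this part, call a subpath a *$j$-crossing* if $t_j\le-\kappa/2$ at one of its ends and $t_j\ge\kappa/2$ at the other. By (19) the whole part is a $1$-crossing. For $j<d$, a $j$-crossing reaches the levels $\ell_{j,1},\dots,\ell_{j,N}$ for the first time in increasing or in decreasing order. By (20) it therefore contains $N-1$ nonoverlapping $(j+1)$-crossings.

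So the run contains $(N-1)^{d-1}$ nonoverlapping $d$-crossings, where this number is $1$ for $d=1$. The total variation of $t_d$ is at least $\kappa(N-1)^{d-1}$. During one step $t_d$ is monotone and, by (R2) and (2), changes by at most $E/m$. The run thus has at least
$$\kappa m(N-1)^{d-1}/E$$
steps. The two estimates for $N$ complete the proof. $\square$

The proof uses only (R1) and (R2). For fixed $m$, polygonal paths with these properties and a bounded number of pieces have limits with the same properties when the values at the vertices converge. The lower bound therefore persists under all sufficiently small changes of these values, so it does not rely on degeneracy.

Together, Theorems 3.1 and 5.1 determine the worst case of one round on $G(\delta)$ for fixed $n$ and $v$ and all sufficiently small fixed $\delta$. It is $m^{\lfloor(n+1)/2\rfloor-o(1)}$ for every interior starting point, and $\Theta(m^{\lfloor(n+1)/2\rfloor})$ for almost every one.
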